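# How Much Can Pooling Gain in Joint Causal Inference? Sharp Rates for Linear Gaussian Models with Shift Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint Causal Inference (JCI) pools datasets in order to gain statistical power and to dispense with known intervention targets. We determine how far these two aims are compatible when learning ancestral relations in linear Gaussian models with hidden variables and shift interventions. We assume a fixed number of observed variables, a known observational distribution with bounded variances, and total effects bounded away from zero and infinity. Each observed variable is the only target in a fixed fraction of the experiments. Suppose there are $n$ experiments with $k$ data points each, and that each moves the means of the observed descendants of its targets by at least $\varepsilon$. With known targets, the smallest $k\varepsilon^2$ at which some method succeeds on all such models is of order $n^{-1/2}$. With one unknown target per experiment it is of order $n^{-1/(2h+4)}$, where $h$ bounds the number of targeted hidden confounders of a pair of observed variables. If two unknown targets are allowed, it is of order $1/\log n$. The lower bounds hold for every method, also under the faithfulness assumption of JCI.

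**Keywords:** Causal Discovery, Joint Causal Inference, Unknown Intervention Targets, Latent Confounders, Minimax Lower Bounds

## 1. Introduction

Perturbation screens often consist of many experiments with very few measurements each. No single experiment in such a screen supports a reliable causal conclusion, so any conclusion has to come from combining them.

Magliacane et al. (2017) proposed Joint Causal Inference (JCI) for combining datasets. It adds variables that record the experimental regime and treats all data as one sample. They argue that this increases statistical power and removes the need to know the intervention targets. As a case that separate analyses cannot exploit, they mention screens with one data point per experiment. Their theory concerns exact independences, and their evidence on finite samples comes from simulations of linear Gaussian models with hidden variables.

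In this work we ask how much power any joint analysis can gain in such models, taking mean shifts as the interventions. An experiment with $k$ data points and effects of size $\varepsilon$ has signal strength $k\varepsilon^2$. With a bounded number of experiments, this must exceed a constant. We say that pooling $n$ experiments has *gain* $g(n)$ if the strength needed to learn the ancestral relations falls to order $1/g(n)$. Repeating the same few experiments would give a gain of order $n$. For distinct experiments, under the assumptions of Section 4, we prove the following matching upper and lower bounds.

| Targets of each experiment | Gain $g(n)$ | Experiments needed if $k=1$ |
|---|---|---|
| Known | $n^{1/2}$ | $\Theta(\varepsilon^{-4})$ |
| One unknown observed variable | $n^{1/4}$ | $\Theta(\varepsilon^{-8})$ |
| One unknown variable, with at most $h$ targeted confounders per pair | $n^{1/(2h+4)}$ | $\Theta(\varepsilon^{-4h-8})$ |
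| Unknown, with two or more allowed | $\log n$ | $\exp(\Theta(\varepsilon^{-2}))$ |

One data point per experiment is therefore enough in principle, but the cost depends sharply on what is known about the targets. The third row is the central result. Confounders that no experiment touches do not affect the exponent. Neither does the total number of hidden variables. What counts is the number of targeted confounders of a single pair.

## 2. Preliminaries

We first fix notation and record a standard bound on Gaussian mixtures.

### 2.1 Graph terminology

The *system variables* are the nodes of a finite directed acyclic graph (DAG) $G$. Of these, $X_1,\dots,X_p$ are observed and the others are hidden. We identify variables with their indices. We write $t\dashrightarrow i$ if $t=i$ or there is a directed path from $t$ to $i$. The restriction of this relation to the observed variables is the *ancestral structure*.

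**Definition 1** *A hidden variable $t$ is a* latent cause *of an observed variable $u$ if there is a directed path from $t$ to $u$ on which only $u$ is observed. It is a* confounder *of two distinct observed variables if it is a latent cause of both.*

### 2.2 Linear Gaussian JCI models

In regime $r\in\{0,\dots,n\}$, the vector $Z$ of system variables satisfies
$$Z=BZ+E+\delta_r .$$
Here $B$ holds the edge coefficients of $G$, and $E$ has independent centered Gaussian entries with positive variances. Regime $0$ is observational, with $\delta_0=0$. The *target set* $T_r$ of experiment $r\ge1$ is the support of $\delta_r$. It may contain hidden variables.

Let $a_t\in\mathbb R^p$ be the vector of total effects of $t$ on the observed variables. Its entry $a_t(i)$ is the sum, over directed paths from $t$ to $i$, of the products of edge coefficients. In particular $a_i(i)=1$. In regime $r$ the observed variables have distribution
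$$N(m_r,\Sigma),\qquad m_r=\sum_{t\in T_r}\delta_r(t)\,a_t ,$$
where $\Sigma$ does not depend on $r$.

JCI adds a regime variable $R$, which takes each value with positive probability. When nothing more is known about the experiments, it also adds the indicators $I_r=\mathbf 1[R=r]$ for $r\ge1$. The new edges are $R\to I_r$, and $I_r\to t$ for $t\in T_r$. We call $R$ and the $I_r$ *dummy variables*. The only deterministic relations are that $R$ determines each indicator and that all indicators together determine $R$.

A path is *D-open* given a set if all its colliders are ancestors of the set, and none of its other nodes, endpoints included, is determined by the set. A model is *D-faithful* if variables joined by a D-open path are always dependent given that set (Magliacane et al., 2017).

### 2.3 Gaussian mixtures with matching moments

Let $\gamma$ be the standard Gaussian measure. We write $\mathrm{TV}$ for total variation distance and $\chi^2$ for the chi-square divergence. The following calculation is well known (see, e.g., Cai and Low, 2011; Wu and Yang, 2020).

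**Lemma 2** *Let $\nu,\nu'$ be probability measures on the ball $\{|m|\le\rho\}$ in $\mathbb R^d$ whose moments of order less than $N$ agree. If $\rho^2\le N$, then*
$$\mathrm{TV}(\nu*\gamma,\nu'*\gamma)^2\le (e\rho^2/N)^N .$$
*If in addition $\nu'$ has mean zero, then $\chi^2(\nu*\gamma\,\|\,\nu'*\gamma)\le4e^{\rho^2/2}(e\rho^2/N)^N$.*

**Proof** The density of $\nu*\gamma$ relative to $\gamma$ is $f(y)=\int e^{\langle m,y\rangle-|m|^2/2}\,d\nu(m)$. Define $f'$ likewise, and put $\Delta=\nu-\nu'$. Then
$$\int(f-f')^2d\gamma=\iint e^{\langle m,m'\rangle}d\Delta(m)\,d\Delta(m')=\sum_{j\ge0}\frac{\|\int m^{\otimes j}d\Delta\|^2}{j!}\le4\sum_{j\ge N}\frac{\rho^{2j}}{j!}.$$
The last sum is at most $(\rho^2/N)^N\sum_jN^j/j!=(e\rho^2/N)^N$. The first claim follows by Cauchy–Schwarz. For the second, Jensen's inequality gives $f'\ge e^{-\rho^2/2}$. ■

## 3. Related work

Most of the theory for unknown targets concerns identifiability from exact distributions. Mooij et al. (2020) develop JCI further. Jaber et al. (2020) characterize equivalence under soft interventions with unknown targets and hidden variables. Without hidden variables, Squires et al. (2020) show that, under a faithfulness assumption, known and unknown targets give the same equivalence class. Our results show that the two cases can nevertheless differ exponentially in the number of experiments they need. Reading causal order from changes in marginal distributions goes back to Tian and Pearl (2001). Rothenhäusler et al. (2015) learn linear models from unknown shift interventions.

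Several papers consider many small datasets. Guo et al. (2023) identify a DAG from exchangeable data when mechanisms vary independently. Schur et al. (2026) estimate causal effects consistently from many experiments with few repetitions, using the experiments as instruments. In the opposite regime, Lee et al. (2026) give finite-sample guarantees for causal representation learning from few environments with unknown targets. To our knowledge, the minimax gain from pooling experiments with unknown targets has not been determined before.

Our single-target problem resembles causal discovery with non-Gaussian noise and hidden variables. There, ancestral relations can be read from the zero pattern of an overcomplete mixing matrix (Salehkaleybar et al., 2020). Generic models can be identified from cumulants whose order grows with the number of confounders (Schkoda et al., 2024). We need a separation that holds uniformly over models, together with a matching lower bound.

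The statistical tools we use are established ones. Lower bounds from moment matching appear in Lepski et al. (1999) and Cai and Low (2011). Bandeira et al. (2020) use the first unmatched moment to find sample complexity exponents at low signal strength. Lemma 9 uses the Chebyshev duality of Wu and Yang (2019), and Vinayak et al. (2019) obtain a logarithmic gain when learning a population of coin biases. Proposition 14 adapts the Fourier method of Jin (2008). The regular polygon of Section 5.1 is the simplest spherical design (Delsarte et al., 1977).

## 4. The gain from pooling

We consider models that satisfy three assumptions, with positive parameters $\lambda$, $\varepsilon$ and $\alpha$. The first two exclude near-cancellations.

**Assumption 1** *Every observed variable has variance at most $1/\lambda$. Moreover, $\lambda\le|a_t(i)|\le1/\lambda$ whenever $i$ is observed and $t\dashrightarrow i$.*

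**Assumption 2** *If an observed variable $i$ has an ancestor in $T_r$, then $|m_r(i)|\ge\varepsilon$.*

The third ensures that enough informative experiments were performed.

**Assumption 3** *For each observed variable $i$, at least $\alpha n$ experiments have $T_r=\{i\}$.*

Under these assumptions, identifiability is not an obstacle, whether or not the targets are known.

**Proposition 3** *Under Assumptions 2 and 3, two observed variables satisfy $i\dashrightarrow j$ if and only if no experiment has $m_r(i)\ne0$ and $m_r(j)=0$.*

**Proof** If $m_r(i)\neq0$, some target in $T_r$ is an ancestor of $i$. If also $i\dashrightarrow j$, that target is an ancestor of $j$, so $m_r(j)\ne0$. If $i$ is not an ancestor of $j$, an experiment with $T_r=\{i\}$ moves $i$ but not $j$. ■

The equation $m_r(i)=0$ is the JCI independence $X_i\perp\!\!\!\perp I_r\mid\{I_{r'}\}_{r'\ne r}$. An independence oracle thus determines the ancestral structure of every model we consider.

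**Definition 4** *We distinguish three problems, each over models that satisfy Assumptions 1–3.*

- $\mathsf K$: *the target sets are known.*
- $\mathsf S_h$: *the target sets are unknown and have at most one element. Each pair of observed variables has at most $h$ confounders in $\bigcup_rT_r$.*
- $\mathsf M$: *the target sets are unknown and may have any size.*

**Definition 5** *A* method *is a possibly randomized rule that receives the observational distribution $N(0,\Sigma)$, the parameters of the problem, and $k$ independent data points from each of the $n$ experiments. In problem $\mathsf K$ it also receives the target sets. A problem is* solvable *if some method returns the ancestral structure with probability at least $2/3$ in every model of the problem.*

We can now state the main result.

**Theorem 6** *Fix integers $p\ge2$ and $h\ge0$, and let $0<\lambda\le\frac1{2h+4}$ and $0<\alpha\le\frac1{15(p+h+2)}$. Put*
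$$g_{\mathsf K}(n)=n^{1/2},\qquad g_{\mathsf S_h}(n)=n^{1/(2h+4)},\qquad g_{\mathsf M}(n)=\log n .$$
*There are positive constants $c,C,n_0$, depending only on $p,h,\lambda,\alpha$, such that for all $n\ge n_0$, $k\ge1$ and $\varepsilon>0$, each of the three problems is*

- *solvable if $k\varepsilon^2\ge C/g(n)$, and*
- *not solvable if $k\varepsilon^2\le c/g(n)$.*

*The second statement remains true if only D-faithful models are admitted. For $\mathsf K$ and $\mathsf M$ it holds already without hidden variables, and with at most one and two targets per experiment, respectively.*

Section 5 proves the lower bounds and Section 6 the upper bounds. The Appendix treats D-faithfulness. Below, $c$ and $C$ denote positive constants that depend only on $p,h,\lambda,\alpha$ and may change from line to line.

Put $s=k\varepsilon^2$. Since $\Sigma$ is known, the sample mean of each experiment is sufficient. Multiplied by $\sqrt k$, it has distribution $N(\sqrt k\,m_r,\Sigma)$. After rescaling the shifts, we may therefore assume in all proofs that $k=1$ and $\varepsilon=\sqrt s$.

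## 5. Lower bounds

Each lower bound uses two structural models with the same $\Sigma$, one with $X_1\to X_2$ and one with $X_2\to X_1$. The variables $X_3,\dots,X_p$ are isolated and have variance one. In both models we draw the $n$ experiments independently at random.

**Lemma 7** *Suppose that each of the two random models belongs to the problem with probability at least $0.95$. If the two resulting laws of the method's input are within total variation distance $1/4$, the problem is not solvable.*

**Proof** A method that solves the problem reports $X_1\dashrightarrow X_2$ with probability at least $0.95\cdot\frac23>0.63$ under the first law. Under the second it does so with probability less than $0.37$. The difference exceeds $1/4$. ■

In our constructions, each observed variable is the only target of an experiment with probability at least $2\alpha$. By Chebyshev's inequality, Assumption 3 then holds with probability at least $0.95$ once $n\ge n_0$. Assumptions 1 and 2 will hold for every outcome, with strict inequalities.

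### 5.1 Single targets: rotating a polygon reverses an edge

With $h$ confounders, single-target experiments move $(X_1,X_2)$ along $h+2$ lines. We place the means at the vertices of a regular polygon. A rotation of this polygon reverses the edge between $X_1$ and $X_2$, and preserves all moments of order less than $2h+4$.

**Proposition 8** *For $n\ge n_0$, problem $\mathsf S_h$ is not solvable if $s\le cn^{-1/(2h+4)}$, and problem $\mathsf K$ is not solvable if $s\le cn^{-1/2}$.*

**Proof** Put $\ell=h+2$ and $\theta=\pi/(2\ell)$, so that $\sin\theta\ge1/\ell>\lambda$. Let $L$ be the invertible linear map of the plane given by
$$L(\cos\varphi,\sin\varphi)=(\sin\varphi,\ \sin(\varphi-\theta)).$$
For $j=0,\dots,\ell-1$, consider the images of the unit vectors at angles $2j\theta$ and $(2j+1)\theta$:
$$v_j=\big(\sin 2j\theta,\ \sin(2j-1)\theta\big),\qquad v'_j=\big(\sin(2j+1)\theta,\ \sin 2j\theta\big).$$
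We have $v_0=(0,-\sin\theta)$ and $v_0'=(\sin\theta,0)$. For $j\geq 1$, all coordinates of $v_j$ and $v'_j$ lie in $[\sin\theta,1]$.

*The structural models.* Let $\xi_0,\dots,\xi_{\ell-1}$ be independent $N(0,2/\ell)$ variables, and put $b=v_1(2)/v_1(1)$. The first model has $h$ hidden variables $H_j=\xi_j$, for $2\le j<\ell$, and
$$X_1=\sum_{j\ge2}v_j(1)H_j+v_1(1)\xi_1,\qquad X_2=bX_1+\sum_{j\ge2}\big(v_j(2)-b\,v_j(1)\big)H_j+v_0(2)\xi_0 .$$
No two of the $v_j$ are parallel, so all coefficients are nonzero. Substitution gives $(X_1,X_2)=\sum_jv_j\xi_j$. The total effect vectors of $X_2$, $X_1$ and $H_j$ are $(0,1)$, $v_1/v_1(1)$ and $v_j$. Their nonzero entries lie in $[\sin\theta,1/\sin\theta]$.

The second model is built in the same way from the $v'_j$, with the roles of $X_1$ and $X_2$ exchanged.

A trigonometric polynomial of degree less than $2\ell$ has the same average over $2\ell$ equally spaced angles as over the circle. The points $\pm L^{-1}v_j$ form a regular $2\ell$-gon on the unit circle, and so do the points $\pm L^{-1}v'_j$. Hence the uniform measures on the two polygons have equal moments of order less than $2\ell$.

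In particular, both measures have second moment matrix $\frac12\mathrm{Id}$. Both models therefore give $(X_1,X_2)$ the covariance $LL^\top$, whose diagonal entries are one. So they share $\Sigma$ and satisfy Assumption 1.

*The experiments.* Put $\rho=2\varepsilon/\sin\theta$. Each experiment chooses one of the $p+h$ system variables uniformly as its target, together with a uniform sign. If the target's effect vector is parallel to $v_j$, the shift is chosen so that $m_r=\pm\rho v_j$. In the second model we use $v'_j$ instead. An isolated target is shifted by $\pm\rho$. Every observed descendant of the target moves by at least $2\varepsilon$, so Assumption 2 holds.

Apply $L^{-1}$ to the first two coordinates of the data. The noise becomes standard Gaussian. The two distributions of the mean are centered, lie in the ball of radius $\rho$, and have equal moments of order less than $2\ell$. For small $s$, Lemma 2 bounds the $\chi^2$ divergence for one experiment by $Cs^{2\ell}$.

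If $nCs^{2\ell}\le1/8$, the total variation distance for $n$ experiments is at most $\frac12(e^{1/8}-1)^{1/2}<1/5$. Lemma 7 gives the first claim.

For $\mathsf K$, use the same construction with $h=0$ and reveal the targets. They have the same distribution in both models. Given the target, the mean is centered in both models, so Lemma 2 applies with $N=2$. The $\chi^2$ divergence for one experiment and its target is at most $Cs^2$, and we conclude as before. ■

### 5.2 Two targets: hiding an exact invariance

Proposition 3 relies on experiments that leave a variable exactly unchanged. If a second target is allowed, these can be hidden among experiments with weak side effects.

**Lemma 9** *Let $N\ge2$ be an integer, and put $D=\{x\in\mathbb R:1/N\le|x|\le1\}$. There are finitely supported probability measures $\nu_0$ on $D$ and $\nu_1$ on $D\cup\{0\}$ that have equal moments up to order $N$ and satisfy $\nu_1(\{0\})\ge e^{-2}$.*

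**Proof** Let $q$ be a polynomial of degree at most $N$ with $|q|\le1$ on $D$. Its even part is $Q(x^2)$, where $\deg Q\le N/2$ and $|Q|\le1$ on $[N^{-2},1]$.

By the extremal property of Chebyshev polynomials, a polynomial of degree $d$ that is bounded by one on $[-1,1]$ has absolute value at most $(y+\sqrt{y^2-1})^d$ at $y>1$. After an affine change of variable, we apply this with $y=(1+N^{-2})/(1-N^{-2})$ and obtain
$$|q(0)|=|Q(0)|\le\Big(\frac{N+1}{N-1}\Big)^{N/2}\le e^2 .$$

The Hahn–Banach and Riesz theorems now give a signed measure $\tau=\tau_+-\tau_-$ on $D$, of total variation norm at most $e^2$, such that $\int q\,d\tau=q(0)$ for all $q$ of degree at most $N$. By Carathéodory's theorem, we may replace $\tau_+$ and $\tau_-$ by finitely supported measures with the same moments of orders $0,\dots,N$.

Taking $q=1$ shows that $M=\tau_+(D)=1+\tau_-(D)$ lies in $[1,e^2]$. Let $\nu_0=\tau_+/M$. Let $\nu_1$ be $\tau_-/M$ together with an atom of mass $1/M$ at zero. ■

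**Proposition 10** *Let $N\ge2$ be an integer with $15sN\le1$, and suppose that*
$$n_0\le n\le\tfrac15(15sN)^{-N/2}.$$
*Then $\mathsf M$ is not solvable, even over models with no hidden variables, at most two targets per experiment, and $|m_r(i)|<11N\varepsilon$ for all $r,i$.*

**Proof** Let $X_1,X_2$ have unit variances and correlation $1/2$. In the model $X_1\to X_2$ the effect vectors are $(1,\frac12)$ and $(0,1)$. In the model $X_2\to X_1$ they are $(1,0)$ and $(\frac12,1)$.

Each experiment chooses uniformly among $p+2$ options. For $p-2$ of them, it shifts one isolated variable by $2\varepsilon$. The other four options are the four vectors just listed. Given such a vector $v$, the experiment sets the mean of $(X_1,X_2)$ to
$$2N\varepsilon\,\big(4v+x\,(1,1)\big).$$
Here $x\sim\nu_1$ if $v$ is an effect vector of the model in use, and $x\sim\nu_0$ otherwise. Either model can produce any mean in the plane with at most two targets.

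If $x\ne0$, both coordinates have absolute value between $2\varepsilon$ and $10N\varepsilon$. If $x=0$, the experiment has a single target, and its nonzero coordinates lie in the same range. So Assumption 2 holds. Each observed variable is the only target with probability at least $e^{-2}/(p+2)\ge2\alpha$.

Condition on $v$, subtract $8N\varepsilon v$ from the data, and whiten the noise. The vector $(1,1)$ has squared length $4/3$ after whitening. The two distributions of the mean then have equal moments up to order $N$, and lie in a ball with $\rho^2=\frac{16}3sN^2\le N$.

Since $16e/3<15$, Lemma 2 bounds the total variation distance by $(15sN)^{N/2}$. The same bound holds after averaging over the options. For $n$ experiments the distance is thus at most $1/5$, and Lemma 7 applies. ■

With $N=\lfloor1/(60s)\rfloor$, the proposition covers all $n_0\le n\le2^N/5$. This proves the lower bound for $\mathsf M$ in Theorem 6.

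That choice of $N$ can require large shifts, but exponential growth does not depend on them. For $k=1$ and small $\varepsilon$, take $N=\lfloor1/(11\varepsilon)\rfloor$. Every mean then moves by less than one standard deviation, and $(1/\varepsilon)^{c/\varepsilon}$ experiments are still not enough.

## 6. Methods that attain the bounds

Decreasing $\varepsilon$ only enlarges the problems, so we may assume $s\le1$.

All three methods start by making the noise isotropic. The eigenvalues of $\Sigma$ are at most $p/\lambda$. We add independent $N(0,(p/\lambda)\mathrm{Id}-\Sigma)$ noise to each data point and rescale. This gives independent vectors
$$Y_r\sim N(z_r,\mathrm{Id}),\qquad z_r=\sqrt{\lambda/p}\;m_r .$$
Every nonzero coordinate of $z_r$ has absolute value at least $\sigma=\sqrt{\lambda s/p}$.

### 6.1 Known targets and single targets

The shifts have no upper bound, so a few strong experiments could dominate the ordinary moments. We use damped moments instead.

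**Lemma 11** *For integers $d,\ell\ge1$ there are a function $w$ on $\mathbb R^d$, bounded above and below by positive multiples of $(1+|z|)^{-2\ell}$, and a bounded tensor-valued function $\Psi$ such that*
$$\mathbb E\,\Psi(Y)=w(z)\,z^{\otimes2\ell}\qquad\text{for all } z\in\mathbb R^d \text{ and } Y\sim N(z,\mathrm{Id}).$$

**Proof** Choose a nonzero Schwartz function $\phi\ge0$ whose Fourier transform is supported in the unit ball. For example, take the squared modulus of the inverse transform of a smooth bump supported in the ball of radius $1/2$. Put $w=\phi*(1+|\cdot|)^{-2\ell}$. The bounds on $w$ follow from
$$\frac{1+|z|}{1+|u|}\le1+|z-u|\le(1+|z|)(1+|u|).$$

Each entry $f$ of $w(z)z^{\otimes2\ell}$ is bounded. Its distributional Fourier transform is a multiple of a derivative of that of $w$, so it is supported in the unit ball.

Let $\kappa$ be a real Schwartz function whose Fourier transform equals $e^{|\omega|^2/2}$ for $|\omega|\le2$. Then $f*\kappa$ is bounded, and taking Fourier transforms shows that $(f*\kappa)*\gamma=f$. Use $f*\kappa$ as the corresponding entry of $\Psi$. ■

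The next lemma is where the causal structure determines the exponent. However many variables a model has, its target directions can be covered by $h+2$ hyperplanes that miss a direction of a competing model.

**Lemma 12** *Let $\mathcal M,\mathcal M'$ be models of $\mathsf S_h$, with effect vectors $a_t$ and $a'_t$. Suppose that two observed variables satisfy $i\dashrightarrow j$ in $\mathcal M'$ but not in $\mathcal M$. Then there is a product $F$ of $h+2$ linear forms, each of norm at most $C$, such that $|F(a_i)|\ge c$ and $F(a'_t)=0$ for every target $t$ of $\mathcal M'$.*

**Proof** We have $a_i(i)=1$ and $a_i(j)=0$. For each system variable $t$ of $\mathcal M'$, define
$$f_t(x)=\begin{cases}a'_t(j)\,x(i)-a'_t(i)\,x(j)&\text{if } t\dashrightarrow i\text{ in }\mathcal M',\\ x(i)&\text{otherwise.}\end{cases}$$
In the first case $t\dashrightarrow j$ in $\mathcal M'$, so $|a'_t(j)|\ge\lambda$. In both cases, therefore,
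$$f_t(a'_t)=0,\qquad|f_t(a_i)|\ge\lambda,\qquad\|f_t\|\le2/\lambda .$$

In a causal order, the vectors $a'_1,\dots,a'_p$ form a triangular matrix with unit diagonal and entries bounded by $1/\lambda$. They are thus a basis, and the associated coordinate forms $\beta_1,\dots,\beta_p$ have norm at most $C$.

Let $u$ and $v$ be distinct indices at which $|\beta_\cdot(a_i)|$ is largest and second largest. Expanding $a_i$ in this basis and using $f_u(a'_u)=0$ gives
$$\lambda\le|f_u(a_i)|=\Big|\sum_{u'\ne u}\beta_{u'}(a_i)\,f_u(a'_{u'})\Big|\le C\,|\beta_v(a_i)| .$$
Hence $|\beta_u(a_i)\beta_v(a_i)|\ge c$. The product $\beta_u\beta_v$ vanishes at each of $a'_1,\dots,a'_p$.

Now let $t$ be hidden in $\mathcal M'$. Split each directed path from $t$ to an observed variable at its first observed node. This gives
$$a'_t=\sum_{u'=1}^p\Gamma_{u't}\,a'_{u'},$$
where $\Gamma_{u't}$ is the total weight of the directed paths from $t$ to $u'$ on which only $u'$ is observed. Thus $\beta_{u'}(a'_t)=\Gamma_{u't}$, which is zero unless $t$ is a latent cause of $u'$. It follows that $\beta_u\beta_v$ vanishes at $a'_t$ unless $t$ is a confounder of $u$ and $v$.

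At most $h$ targets are confounders of this pair. Multiply $\beta_u\beta_v$ by $f_t$ for each of them, and then by copies of $x(i)$ until the degree is $h+2$. The resulting product is the required $F$. ■

**Proposition 13** *Problem $\mathsf S_h$ is solvable if $n\ge Cs^{-(2h+4)}$, and problem $\mathsf K$ is solvable if $n\ge Cs^{-2}$.*

**Proof** Apply Lemma 11 with $d=p$ and $\ell=h+2$. For a model $\mathcal M$, put
$$\Theta(\mathcal M)=\frac1n\sum_{r=1}^nw(z_r)\,z_r^{\otimes2\ell}.$$
The statistic $\widehat\Theta=\frac1n\sum_r\Psi(Y_r)$ is unbiased for $\Theta(\mathcal M)$ and has mean squared error at most $C/n$.

Let $\mathcal M,\mathcal M'$ be models of $\mathsf S_h$ with different ancestral structures. After exchanging them if necessary, Lemma 12 applies. Write $F(x)^2=\langle A,x^{\otimes2\ell}\rangle$, where $A$ is the tensor product of the $2\ell$ linear factors, so that $\|A\|\le C$.

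Every mean in $\mathcal M'$ is zero or a multiple of the effect vector of a target. Hence $\langle A,\Theta(\mathcal M')\rangle=0$.

In $\mathcal M$, every term $w(z_r)F(z_r)^2$ is nonnegative. At least $\alpha n$ experiments have $z_r=\zeta_r a_i$ with $|\zeta_r|\ge\sigma$. Each of them contributes at least
$$c\Big(\frac{|\zeta_r|}{1+C|\zeta_r|}\Big)^{2\ell}\ge cs^\ell .$$
Consequently $\|\Theta(\mathcal M)-\Theta(\mathcal M')\|\ge cs^\ell$.

Group the tensors $\Theta(\mathcal M)$ by ancestral structure, and return the structure whose group is nearest to $\widehat\Theta$. The answer is correct whenever the estimation error is less than half of the separation just proved. By Markov's inequality, this has probability at least $2/3$ if $n\ge Cs^{-2\ell}$.

For $\mathsf K$, apply Lemma 11 with $d=\ell=1$. For $i\ne j$, average $\Psi(Y_r(j))$ over the experiments with $T_r=\{i\}$. The expectation is at least $cs$ if $i\dashrightarrow j$, and zero otherwise. The variance is at most $C/n$. We threshold halfway between the two values. Chebyshev's inequality and a union bound over the pairs finish the proof. ■

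### 6.2 Arbitrary targets

With several targets, the means need not lie in any proper algebraic subset. We instead estimate directly the fraction of experiments that move $i$ but not $j$.

**Proposition 14** *Problem $\mathsf M$ is solvable if $n\ge\exp(C/s)$.*

**Proof** Put $b=8/(\alpha\sigma)$, and define
$$K(x)=\int_0^1\cos(b\omega x)\,d\omega,\qquad\widetilde K(y)=\int_0^1\cos(b\omega y)\,e^{b^2\omega^2/2}\,d\omega .$$
Then $K(0)=1$, and $|K(x)|\le1/|bx|\le\alpha/8$ for $|x|\ge\sigma$. Moreover $|\widetilde K|\le e^{b^2/2}$, and $\mathbb E\widetilde K(Y)=K(x)$ for $Y\sim N(x,1)$. For $i\ne j$, put
$$U_{ij}=\frac1n\sum_{r=1}^n\big(1-\widetilde K(Y_r(i))\big)\,\widetilde K(Y_r(j)).$$

The coordinates of $Y_r$ are independent, so the $r$th term has expectation $(1-K(z_r(i)))K(z_r(j))$. This is within $\alpha/4$ of $\mathbf 1[z_r(i)\ne0,\ z_r(j)=0]$. By Proposition 3 and Assumption 3, $\mathbb EU_{ij}\le\alpha/4$ if $i\dashrightarrow j$, and $\mathbb EU_{ij}\ge3\alpha/4$ otherwise.

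Report $i\dashrightarrow j$ when $U_{ij}<\alpha/2$. The variance of $U_{ij}$ is at most $4e^{2b^2}/n$, and $b^2\le C/s$. Chebyshev's inequality and a union bound finish the proof. ■

Propositions 13 and 14 give the upper bounds of Theorem 6.

## 7. Conclusions and discussion

We have determined the gain from pooling, up to constant factors, for learning ancestral relations in linear Gaussian JCI models with shift interventions under Assumptions 1–3. An independence oracle solves all three of our problems by the same rule. With finite data their costs range from polynomial to exponential, so identifiability alone says little about the value of a large screen.

The results also separate learning the structure from learning the targets. In the construction of Section 5.1, changing the target of one experiment changes the law of its data by only $O(\sqrt s)$ in total variation. For small $s$, no method can guess that target much better than chance, however many other experiments it sees. The ancestral structure can still be learned.

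For the design of a screen, what matters most is the specificity of the interventions. A guarantee that each experiment hits one observed variable secures a gain of order $n^{1/4}$, whatever the number of hidden confounders. Allowing a second target reduces the gain to $\log n$.

The rates are worst-case, and we have not optimized the dependence of the constants on $p$ or $h$. The lower bounds extend to every larger model class. The upper bounds use Gaussian noise, shift interventions and exact knowledge of the observational distribution. We also make no claim that the single-target method is computationally efficient for large $p$. Removing these restrictions is left open.

## Appendix A. Proofs

It remains to show that the lower bounds hold among D-faithful models. We use the following standard fact (Spirtes et al., 2000). In a linear Gaussian DAG model, a partial covariance vanishes for all parameter values if and only if the corresponding d-separation holds.

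**Lemma 15** *Fix $G$, the target sets and the regime probabilities. The model of Section 2.2 is D-faithful for Lebesgue-almost all edge coefficients, noise variances and shifts on the target sets.*

**Proof** It suffices to treat two single variables $U,V$ joined by a D-open path. Let $\boldsymbol W$ be the system variables in the conditioning set. Let $J$ be the set of $r\ge1$ for which that set does not determine $I_r$.

The event $R\in\{0\}\cup J$ corresponds to one value of the conditioned dummy variables. Condition on this event and on $\boldsymbol W=0$. The regimes in $\{0\}\cup J$ then have positive probabilities $q_r$.

Conditional covariances are continuous in the value of $\boldsymbol W$, so a nonzero covariance at $\boldsymbol W=0$ implies conditional dependence. They are also analytic in the parameters. It therefore suffices to find one parameter value at which the covariance is nonzero. At that value, some shifts may be zero.

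For a system variable $U$, put $e_r(U)=\mathbb E[U\mid\boldsymbol W=0,R=r]$. This is zero when $\delta_r=0$. Say that $r$ *reaches* $U$ if $I_r$ is d-connected to $U$ given $\boldsymbol W$ in the graph formed by $G$ and $I_r$.

If $I_r$ is replaced by a Gaussian root, then $e_r(U)$ is its coefficient in the regression of $U$ on $(I_r,\boldsymbol W)$. By the fact above, $e_r(U)$ vanishes identically exactly when $r$ does not reach $U$.

Dummy variables are never colliders, so every indicator on a D-open path has its index in $J$. There are three cases.

1. *Both $U$ and $V$ are dummy variables.* Two indicators with indices in $J$ mark disjoint events of positive conditional probability, so they are dependent. Such an indicator is also a nonconstant function of $R$, so it is dependent on $R$.

2. *Only $V$ is a dummy variable.* The first dummy variable on the path from $U$ is some $I_r$, where $r\in J$ reaches $U$. Set all other shifts to zero. The covariance of $U$ with $I_r$ is $q_r(1-q_r)e_r(U)$. Its covariance with any other $I_{r'}$, $r'\in J$, is $-q_rq_{r'}e_r(U)$. Neither vanishes identically. Dependence on $I_r$ also implies dependence on $R$.

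3. *Both are system variables.* If they are d-connected given $\boldsymbol W$ in $G$, set all shifts to zero and use the fact above. Otherwise their partial covariance within each regime is zero, and the path contains dummy variables. Then some $r\in J$ reaches $U$ and some $r'\in J$ reaches $V$. Choose $r=r'$ if possible, and set all other shifts to zero. If $r=r'$, the covariance is $q_r(1-q_r)e_r(U)e_r(V)$. If not, then $e_r(V)=e_{r'}(U)=0$, and the covariance is $-q_rq_{r'}e_r(U)e_{r'}(V)$. Neither product vanishes identically.

There are finitely many independence statements, so the union of the exceptional parameter sets has measure zero. ■

**Corollary 16** *Propositions 8 and 10 remain true if only D-faithful models are admitted.*

**Proof** For fixed $n$, each construction is supported on finitely many models with a common $\Sigma$. These satisfy Assumptions 1 and 2, and the bound on the means in Proposition 10, with strict inequalities. We perturb them while keeping their graphs and target sets.

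First we change coordinates. Keep the shifts, the variances of the hidden variables and their effect vectors as parameters. Subtract the contribution of the hidden variables from the covariance of $(X_1,X_2)$. The remainder is positive definite, and its triangular factorization determines the edge coefficient between $X_1$ and $X_2$ and their two noise variances.

The remaining parameters can thus be replaced by the free entries of $\Sigma$, namely its leading $2\times2$ block and its other diagonal entries. This change of coordinates is a diffeomorphism onto an open set.

By Lemma 15 and Fubini's theorem, for almost every value of these entries, almost every admissible choice of the other parameters is D-faithful. We can therefore choose one $\Sigma'$ arbitrarily close to $\Sigma$, and replace each of the finitely many models by a nearby D-faithful model with covariance $\Sigma'$.

For a sufficiently small perturbation, all the strict inequalities persist. The total variation distance between the two laws of the input, which was at most $1/5$, stays below $1/4$. Lemma 7 then applies as before. ■
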